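\documentclass[journal]{IEEEtran}
\usepackage{amsmath,amssymb,cite}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newtheorem{definition}{Definition}
\newtheorem{assumption}{Assumption}
\newcommand{\E}{\mathbb{E}}
\newcommand{\bs}{\boldsymbol}
\newcommand{\norm}[1]{\lVert#1\rVert}
\DeclareMathOperator{\dist}{dist}
\begin{document}

\title{Quantized Federated Learning with Linear Decoders: The Asymptotically Minimum Payload}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
In wireless federated learning (FL), the uplink time is governed by the number of bits that describe the $d$ model parameters. The min-max quantizer used by Bouzinis, Diamantoulakis and Karagiannidis needs about $\frac12\log_2d$ bits per parameter to keep its worst-case relative error bounded. We determine how far this can be lowered by schemes that, like theirs, decode fixed-width integer symbols linearly. The encoder is arbitrary, the decoder may mix blocks of $q$ parameters, and an $m$-bit header may select the decoder. If $\Lambda=\log_2(d/m)\to\infty$ and $\log q=o(\Lambda)$, then $(1+o(1))\Lambda/\log_2(q\Lambda)$ bits per parameter are necessary and sufficient for vanishing worst-case relative error. For coordinatewise decoding and short headers, this is $\log_2d/\log_2\log_2d$, and a sum of the coarsest min-max packets attains it. We also find the optimal error below the threshold, the cost of stringent tolerances under coordinatewise decoding, and the total payload of strongly convex FL with unbiased updates and one local step. The leading constants are exact as the dimension grows.
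\end{abstract}

\section{Introduction}
\IEEEPARstart{W}{ireless} devices that train a shared model spend much of their time uploading updates, so they quantize them first. Bouzinis, Diamantoulakis and Karagiannidis \cite{bdk} minimize the resulting training time over CPU speeds, energies, slot lengths and bit widths. Their packet holds the smallest and largest magnitude of an update, followed by a sign and a $B$-bit index for each parameter. The server rescales these integers and adds them to the model. This simplicity has a price, since one uniform grid must serve entries whose sizes can differ by a factor of $\sqrt d$. We ask how much of that price is forced by the linearity of the decoder. All logarithms are binary.

\subsection{Related Works and Motivation}
With fixed-width symbols, uniform quantizers such as those of \cite{bdk,qsgd} need about $\frac12\log d$ bits per parameter for bounded relative variance. There are two known remedies. The first is nonlinear decoding, through entropy coding \cite{qsgd,suresh} or exponentially spaced levels \cite{nuqsgd}. The second is a transform of the whole vector, either a random rotation \cite{suresh} or Kashin's representation \cite{lv,safaryan}. The second remedy preserves linearity, which is why it is used when messages must be added before decoding, as in secure and in-network aggregation \cite{secagg,thc}. Sums of scaled sign vectors are another linear format \cite{sketching}.

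The lower bounds of \cite{safaryan,ratq,zgm} hold for all decoders, and therefore demand only a constant number of bits per parameter at constant error. They do not tell whether a linear decoder needs a large transform, or whether $\log d$ bits are needed without one. To our knowledge, neither question has been answered.

The closest mathematical results come from combinatorics. A lemma of Goemans, reported in \cite{radzik}, states that a geometrically decreasing sequence of signed sums of $k$ numbers has length $O(k\log k)$. Goldmann showed this order to be tight, using the threshold gates of H{\aa}stad \cite{hastad}; see also \cite{alonvu}. Our converse extends that lemma to approximate representation of vectors, using a log-determinant potential of the kind found in \cite{abbasi}. Our construction starts from the coin-weighing matrices of Lindstr\"om \cite{lindstrom}, in the Fourier form of \cite{bshouty}, and removes their cross-talk with an error-correcting code, a device reminiscent of \cite{ams}. The converse for stringent tolerances uses the counting idea of Erd\H{o}s and R\'enyi \cite{er}.

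\subsection{Contributions}
Let $q$ be the number of parameters that are decoded together, let $m$ be the header length, and put
\begin{equation}\label{bstar}
\Lambda=\log\frac dm,\qquad b^*=\frac{\Lambda}{\log(q\Lambda)}.
\end{equation}
For $\Lambda\to\infty$ and $\log q=o(\Lambda)$, we prove the following.
\begin{itemize}
\item With $b\ge1$ bits per parameter, the least worst-case relative variance $\omega$ of an unbiased linear format satisfies $1+\omega=(1+o(1))\max\{1,b^*/b\}$. Hence a linear format with bounded $b$ and bounded $\omega$ must mix $(d/m)^{\Omega(1)}$ parameters.
\item For $q=1$ and $m=d^{o(1)}$, the threshold $b^*$ is attained by a sum of the packets of \cite{bdk} with $B=1$. Many coarse packets thus beat one fine packet by a factor of $(\frac12+o(1))\log\log d$, and no coordinatewise linear format does better.
\item In the same setting, a tolerance $\varepsilon\to0$ with $\varepsilon=d^{-o(1)}$ costs $(1+o(1))\log d/\log\frac{\log d}{\log(1/\varepsilon)}$ bits per parameter.
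\item For smooth strongly convex FL with one local step and unbiased linear formats, the factor $b^*$ multiplies the payload of the whole training, however the bits are allocated over users and rounds.
\end{itemize}

\section{System Model}
\subsection{FL model}
As in \cite{bdk}, $N$ users minimize $F=\sum_np_nF_n$ over $\mathbb R^d$, where $p_n>0$ and $\sum_np_n=1$. The minimizer is $\bs w^*$. In round $t$, user $n$ computes a differential $\Delta\bs w_n(t)$, and the server sets
\begin{equation}\label{update}
\bs w(t+1)=\bs w(t)+\sum_{n=1}^Np_nQ(\Delta\bs w_n(t)),
\end{equation}
where $Q$ is the quantizer. The users transmit in turn. At fixed transmission rates, each user's uplink time is proportional to its payload, so we measure cost in bits. We write $\norm\cdot$ for the Euclidean norm and $\bs e_j$ for the unit vectors.

\subsection{Quantization model}
Let $a^-$ and $a^+$ be the smallest and largest magnitude in a vector. The quantizer of \cite{bdk} rounds each magnitude, at random and without bias, to one of $2^B$ equally spaced points of $[a^-,a^+]$. After relabeling, each decoded entry is
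\begin{equation}\label{packet}
-a^++(a^-+a^+)z_1+\frac{a^+-a^-}{2^B-1}z_2,
\end{equation}
with $z_1\in\{0,1\}$ and $z_2\in\{0,\dots,2^B-1\}$. We call this message a \emph{min-max packet}. The next definition keeps only the affine form of \eqref{packet}.

\begin{definition}
A \emph{linear format} with block length $q$ and header length $m\ge1$ uses a shared random seed, independent of the input $\bs x$. An arbitrary randomized encoder sends an $m$-bit header and a list of integer symbols. The seed and the header determine a partition of the coordinates into blocks of size at most $q$. For each block they also determine a number $k\ge0$ of symbols, integer widths $\beta_1,\dots,\beta_k\ge1$, a real vector $\bs u$ and a real matrix $\bs A$. That block of the output $\hat{\bs x}$ is
\begin{equation}\label{decoder}
\bs u+\bs A\bs z,\qquad z_i\in\{0,\dots,2^{\beta_i}-1\}.
\end{equation}
The total number of symbols is $Kd$. Their total width, the \emph{payload}, is $bd$. Note that $K\le b$.
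\end{definition}

A min-max packet has $q=1$, $K=2$ and $b=B+1$. A weighted sum of packets is again a linear format, in which $K$, $b$ and $m$ add up. The definition also covers clipping, subtractive dithering, blockwise rotations, and group scales, outliers or mixed precision described in the header. It gives no credit for entropy coding the symbols.

The norm of an update is a single scalar, so we normalize it. A format has \emph{error} $\omega$ if $\E\norm{\hat{\bs x}-\bs x}^2\le\omega d$ whenever $\norm{\bs x}^2=d$. It is \emph{unbiased} if $\E[\hat{\bs x}\mid\bs x]=\bs x$. These are the two properties of $Q$ used in the convergence analysis of \cite{bdk}.

\begin{assumption}\label{regime}
The parameters $d,m,q$ vary so that $\Lambda\to\infty$ and $\log q=o(\Lambda)$.
\end{assumption}

\section{Quantization Error Analysis}
We first bound what any linear format can achieve.

\begin{theorem}\label{converse}
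Let Assumption~\ref{regime} hold. There is a random vector $\bs x$ with $\E\norm{\bs x}^2=d$ such that every linear format satisfies $\E\norm{\hat{\bs x}-\bs x}^2\ge(1-\phi)d$, where
\begin{equation}\label{phi}
\phi=(1+o(1))\frac{2\E[b]+\E[K]\log(q\Lambda)+36}{\Lambda}
\end{equation}
and the $o(1)$ depends only on $d,m,q$. If the format is unbiased, then $\E\norm{\hat{\bs x}}^2\ge d/\phi$.

Likewise, with $\E[b]$ and $\E[K]$ replaced by upper bounds on $b$ and $K$, every format has error at least $1-\phi$, and every unbiased format has error at least $1/\phi-1$.
\end{theorem}
\begin{IEEEproof}
See Appendix A.
\end{IEEEproof}

The hard vector spreads its energy evenly over about $\Lambda/2$ octaves of magnitude, and $\phi$ bounds the fraction of them that the decoder can serve. Each bit buys one octave, as in ordinary fixed-point arithmetic. The term in $K$ allows each \emph{symbol} a further $\frac12\log(q\Lambda)$ octaves. The next section shows that these can really be obtained.

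\section{Payload Minimization}
\subsection{Problem Formulation}
Let $e^*(b)$ be the infimum of the error over linear formats that never use more than $b$ bits per parameter. Let $\omega^*(b)$ be the same infimum over unbiased formats. Since $K\le b$, \eqref{phi} gives
\begin{equation}\label{phib}
\phi\le(1+o(1))\E[b]/b^*\qquad\text{when }\E[b]\ge1.
\end{equation}
We seek formats that meet this bound.

\subsection{Proposed Solution}
A floating-point number can be decoded linearly if it has one integer slot for each exponent. This is wasteful, because only one slot is nonzero at a time. The following lemma removes the waste: $k$ narrow symbols can imitate almost $k$ much wider ones, provided that at most one of the wide symbols is in use.

\begin{lemma}\label{expand}
Let $k=2^r$ with $r\to\infty$. There are integers $k'=(1-o(1))k$ and $\rho=(\frac12-o(1))r$, and a matrix $\bs M\in\mathbb R^{k'\times k}$, with the following property. For every $\beta\ge1$, every $i\le k'$ and every integer $c$ with $|c|\le\Gamma\triangleq2^{\rho+\beta-2}$, there is $\bs z\in\{\pm1,\pm3,\dots,\pm(2^\beta-1)\}^k$ with $\bs M\bs z=c\,\bs e_i$.
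\end{lemma}
\begin{IEEEproof}
Let $|a|$ be the Hamming weight of $a\in\mathbb F_2^r$. Put $\delta=\lceil r^{2/3}\rceil$ and
\[
\mathcal A=\{a:r/2-\delta<|a|<r/2+\delta\}.
\]
By Chebyshev's inequality, $k'\triangleq|\mathcal A|=(1-o(1))k$. Let $\rho=\lfloor r/2-\delta-2\delta\log r\rfloor$ and
\[
M_{a,y}=2^{\rho-r-1}(-1)^{a\cdot y},\qquad a\in\mathcal A,\ y\in\mathbb F_2^r.
\]

Fix $a\in\mathcal A$. Among words supported inside the support of $a$, take a maximal linear code of minimum distance at least $2\delta$. The balls of radius $2\delta-1$ around its codewords cover all $2^{|a|}$ such words, and each ball has at most $r^{2\delta}$ elements. The code therefore has a subcode $\mathcal C$ of dimension $\rho$. A nonzero $v\in\mathcal C$ satisfies $|a+v|=|a|-|v|<r/2-\delta$, so
\begin{equation}\label{isolated}
(a+\mathcal C)\cap\mathcal A=\{a\}.
\end{equation}

Assign an alphabet value to each of the $2^\rho$ cosets of $\mathcal C^\perp$, so that these values sum to $2c$. This is possible because $2^\rho$ is even and $|2c|\le2^\rho(2^\beta-1)$. Let $f(y)$ be the value on the coset of $y$, and set $z_y=(-1)^{a\cdot y}f(y)$. Then
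\[
(\bs M\bs z)_{a'}=2^{\rho-r-1}\sum_y(-1)^{(a+a')\cdot y}f(y).
\]
The sum over each coset vanishes unless $a+a'\in\mathcal C$, which by \eqref{isolated} means $a'=a$. In that case the expression equals $c$.
\end{IEEEproof}

The alphabet in Lemma~\ref{expand} is an affine image of $\{0,\dots,2^\beta-1\}$, so it fits \eqref{decoder}. Using the lemma for the largest entry of each block gives the main result.

\begin{theorem}\label{main}
Let Assumption~\ref{regime} hold.
\begin{enumerate}
\item For every integer $1\le\beta=o(\Lambda)$, there is an unbiased linear format with error $o(1)$ whose symbols have $\beta$ bits and whose number of symbols per parameter is
\[
K=(1+o(1))\frac{\Lambda}{2\beta+\log(q\Lambda)}.
\]
\item Uniformly in $b\ge1$,
\begin{align*}
1-e^*(b)&=(1+o(1))\min\{1,b/b^*\},\\
1+\omega^*(b)&=(1+o(1))\max\{1,b^*/b\}.
\end{align*}
\item If $q=\beta=1$ and $m=d^{o(1)}$, the output in part 1 can be taken to be a sum of $(\frac12+o(1))\log d/\log\log d$ min-max packets with $B=1$. No shared seed is needed.
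\end{enumerate}
\end{theorem}
\begin{IEEEproof}
See Appendix C.
\end{IEEEproof}

Part 1 shows that the coefficients of both $b$ and $K$ in \eqref{phi} are exact. A transform helps only together with narrow symbols. If $K$ is bounded, as for a blockwise rotation followed by one uniform quantizer, vanishing error still requires $b\ge(\frac12-o(1))\Lambda$.

\subsection{Stringent Error Tolerance}
The tolerance is a design parameter in \cite{bdk}, and it is tightened as training proceeds. The next theorem shows how this erodes the gain.

\begin{theorem}\label{precise}
Let $q=1$, $m=d^{o(1)}$ and $d\to\infty$. Suppose that $\nu\triangleq\log(1/\varepsilon)\to\infty$ and $\nu=o(\log d)$. The least $b$ with which a linear format attains error $\varepsilon$ is
\[
(1+o(1))\frac{\log d}{\log((\log d)/\nu)},
\]
with or without unbiasedness. A sum of min-max packets with $B=1$ attains it.
\end{theorem}
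\begin{IEEEproof}
See Appendix D.
\end{IEEEproof}

\section{Convergence Analysis and Comparison}
\subsection{Total payload of the training}
Consider problems in which each $F_n$ is $L$-smooth and $\mu$-strongly convex. The stochastic gradients use fresh independent mini-batches, are unbiased, and have variance at most $\sigma_n^2$, where $\norm{\nabla F_n(\bs w^*)}^2+\sigma_n^2\le G^2$. Each user takes one local step with a deterministic learning rate $\eta(t)>0$.

In \eqref{update}, let user $n$ use a linear format with $b_n(t)\ge1$ bits per parameter in round $t$. Its seed may contain anything independent of its current mini-batch, such as the past, the channel gains and the other users' gradients. Given the past and all current gradients, the quantization errors must have zero mean and be uncorrelated across users. This covers adaptive allocations such as that of \cite{bdk}, under any tolerance schedule. Put
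\[
\Delta_t=\E\norm{\bs w(t)-\bs w^*}^2,\qquad S_T=d\sum_{t<T}\sum_n\E[b_n(t)].
\]

\begin{theorem}\label{training}
Let Assumption~\ref{regime} hold.
\begin{enumerate}
\item There is a problem in this class on which every such scheme, with all transmitted scales counted in its header, satisfies
\[
S_T\ge(1-o(1))\,b^*\frac{dG^2}{\mu^2}\Big(\frac1{\Delta_T}-\frac1{\Delta_0}\Big)
\]
for all $T$.
\item Let $p_n=1/N$ and $\eta(t)=1/(\mu(t+1))$. Apply the format of Theorem~\ref{main} with $\beta=1$ to each normalized differential, and treat the norm as exact, as the range is treated in \cite{bdk}. On every problem in the class,
\[
\limsup_{T\to\infty}S_T\Delta_T\le(1+o(1))\,b^*\frac{dG^2}{\mu^2}.
\]
\end{enumerate}
\end{theorem}
\begin{IEEEproof}
See Appendix E.
\end{IEEEproof}

Biased methods with memory, such as error feedback, fall outside Theorem~\ref{training}. They must still pay $b^*$ at least once.

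\begin{proposition}
Let $q=1$, $m=d^{o(1)}$, $\bs w(0)=\bs0$ and $F_n(\bs w)=\frac\mu2\norm{\bs w-\bs w^*}^2$. Suppose that the users fill their min-max packets by any rule, the server applies \eqref{update}, and $\sum_{t,n}(B_n(t)+1)\le b$ always. Then $\Delta_T/\Delta_0\ge1-(1+o(1))b/b^*$ for some $\bs w^*$ with $\norm{\bs w^*}^2=d$.
\end{proposition}
\begin{IEEEproof}
We may assume $2\le b\le\log d$. All packet headers and widths then fit into $d^{o(1)}$ bits, so $\bs w(T)$ is the output of a linear format on input $\bs w^*$. Apply Theorem~\ref{converse} and \eqref{phib}.
\end{IEEEproof}

\subsection{Comparison with the min-max quantizer}
The proof of Theorem~\ref{training} shows that a quantizer enters the total payload through the product $b(1+\omega)$. For the quantizer of \cite{bdk}, take $\bs x=(\sqrt d,0,1,\dots,1)$ with $d\ge4$. Every decoded magnitude is a multiple of $\sqrt d/(2^B-1)$, so unbiasedness gives $\E\norm{Q(\bs x)}^2\ge(d-2)\sqrt d\,2^{-B}$. Hence $1+\omega\ge\max\{1,2^{-B-2}\sqrt d\}$, and
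\[
(B+1)(1+\omega)\ge\tfrac12\log d-1\qquad\text{for all }B\ge1.
\]
Conversely, \cite[Lemma 1]{bdk} gives $\omega\le d/(4(2^B-1)^2)$, so the best $B$ achieves $(\frac12+o(1))\log d$. By Theorem~\ref{main}, the best linear format with $b\ge1$ achieves $(1+o(1))b^*$. For $m=d^{o(1)}$, the available improvement is therefore a factor of $(\frac12+o(1))\log(q\log d)$.

\section{Conclusions}
We determined, to first order and in the worst case, the payload required by linear decoding on blocks of subpolynomial length. The min-max quantizer can be improved by an unbounded factor with its own packets and its own server. A bounded payload with bounded variance, however, requires nonlinear decoding, a header of length proportional to $d$, or blocks of length $(d/m)^{\Omega(1)}$.

The lower-order terms decay slowly, and we claim no gain at the model size simulated in \cite{bdk}. For $q>1$, we have not shown that the encoder is computationally efficient. We leave open the corresponding trade-off for sparse decoding matrices without block structure.

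\section*{Appendix A\\Proof of Theorem \ref{converse}}
We use two lemmas. The first controls the benefit of choosing a header.

\begin{lemma}\label{maximal}
For each $h$ in a set of size at most $2^{m'}$, let $Z_h$ be a sum of independent variables in $[0,R]$, with $\E Z_h\le d$. If $m'R\le d$, then both $\E\max_h(Z_h-\E Z_h)$ and $\E\max_h(\E Z_h-Z_h)$ are at most $2\sqrt{m'Rd}$.
\end{lemma}
\begin{IEEEproof}
Since $e^u\le1+u+u^2$ for $|u|\le1$, we have $\E e^{\pm\lambda(Z_h-\E Z_h)}\le e^{\lambda^2Rd}$ for $0<\lambda\le1/R$. By Jensen's inequality, each expected maximum is at most $m'/\lambda+\lambda Rd$. Take $\lambda=\sqrt{m'/(Rd)}$.
\end{IEEEproof}

The second counts the octaves that one block can serve.

\begin{lemma}\label{octaves}
Let $\mathcal V\subset\mathbb R^{q'}$, with $q'\le q$, be the set of outputs of \eqref{decoder}. Let $s$ range over $I$ consecutive integers, and put
\[
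g_{j,s}=\big(1-4^{-s}\dist(2^s\bs e_j,\mathcal V)^2\big)^+.
\]
For $0<\delta<1/3$,
\[
\sum_{j,s}g_{j,s}\le\frac1{1-3\delta}\Big(\sum_{i=1}^k\beta_i+\frac k2\log\frac{342\,qI}\delta\Big)+16q'.
\]
\end{lemma}
\begin{IEEEproof}
See Appendix B.
\end{IEEEproof}

We prove the bound for the longer header $m'=m+\lceil3\log d\rceil$. Note that $\log(d/m')=(1-o(1))\Lambda$. Let $s_0=\lceil\frac12\log q\rceil$, and let $I$ be the largest integer with
\[
R\triangleq q\,4^{s_0+I}\le\frac d{m'\Lambda^2}.
\]
Then $I=(\frac12-o(1))\Lambda$. Take independent entries with
\[
\Pr(x_j=2^s)=\frac1{I4^s},\qquad s_0<s\le s_0+I,
\]
and $x_j=0$ otherwise. Thus $\E x_j^2=1$ and $\Pr(x_j\ne0)\le1/(qI)$.

Fix the seed and a header value $h$. For a block $\mathcal B$ with output set $\mathcal V_{\mathcal B}$, define
\[
Y_{\mathcal B}=\big(\norm{\bs x_{\mathcal B}}^2-\dist(\bs x_{\mathcal B},\mathcal V_{\mathcal B})^2\big)^+\in[0,R].
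\]
Outcomes with exactly one nonzero entry in $\mathcal B$ contribute at most $I^{-1}\sum_{j,s}g_{j,s}$ to $\E Y_{\mathcal B}$. Outcomes with two or more contribute at most
\[
\sum_{j\in\mathcal B}\E[x_j^2]\Pr(\bs x_{\mathcal B\setminus\{j\}}\ne\bs0)\le|\mathcal B|/I.
\]
Let $Z_h=\sum_{\mathcal B}Y_{\mathcal B}$, and let $b_h,K_h$ be the values of $b,K$ for this header. Lemma~\ref{octaves} gives
\[
\E Z_h\le\frac dI\Big(\frac{b_h+\frac12K_h\log(342\,qI/\delta)}{1-3\delta}+17\Big).
\]

If the encoder selects the header $H$, then $\norm{\bs x}^2-\norm{\hat{\bs x}-\bs x}^2\le Z_H$. Also $\E Z_h\le d$, so Lemma~\ref{maximal} gives $\E\max_h(Z_h-\E Z_h)\le2d/\Lambda$. Averaging over $H$ and the seed, with $\delta=1/\log\Lambda$, proves the first claim.

If the format is unbiased, apply this claim to $\lambda\hat{\bs x}$, which is also the output of a linear format. We obtain $2\lambda d-\lambda^2\E\norm{\hat{\bs x}}^2\le\phi d$ for every $\lambda$, and so $\E\norm{\hat{\bs x}}^2\ge d/\phi$.

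Finally, take a format with error $\omega$ on the sphere. Apply it to $\sqrt d\,\bs x/\norm{\bs x}$, append the integer $\norm{\bs x}^2\le d^2$ to the header, and rescale the output, which is $\bs0$ if $\bs x=\bs0$. The new format has header length at most $m'$ and mean squared error at most $\omega d$ on $\bs x$. It is unbiased if the original one is. The last two claims follow.

\section*{Appendix B\\Proof of Lemma \ref{octaves}}
\emph{Step 1: an integrality bound.} Let $\bs y_1,\dots,\bs y_J\in\mathbb Z^k$, where the $i$th entries have magnitude at most $2^{\beta_i}-1$. Call $t$ \emph{dependent} if $\bs y_t$ lies in the real span of its predecessors. In that case, let $\xi_t$ be the least value of $\sum_uc_u^2$ over representations $\bs y_t=\sum_{u<t}c_u\bs y_u$. We claim that
\begin{equation}\label{integral}
\sum_{t\text{ dependent}}\tfrac12\log(1+\xi_t)\le\sum_i\beta_i+\frac k2\log J.
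\end{equation}

Let $\mathcal L_t=\mathbb Z^k\cap\operatorname{span}(\bs y_1,\dots,\bs y_t)$. Let $D_t$ be the determinant of $\sum_{u\le t}\bs y_u\bs y_u^\top$ after the vectors are written in a $\mathbb Z$-basis of $\mathcal L_t$. It does not depend on the basis, and it equals $1$ in rank zero.

If $t$ is dependent, the rank-one update formula gives $D_t=(1+\xi_t)D_{t-1}$. Otherwise, a basis of $\mathcal L_{t-1}$ extends to one of $\mathcal L_t$. The last coordinate of $\bs y_t$ is then a nonzero integer $a$, and $D_t=a^2D_{t-1}\ge D_{t-1}$.

Let $\bs C=\sum_u\bs y_u\bs y_u^\top$ in standard coordinates, and let the columns of $\bs P$ be a basis of $\mathcal L_J$. The product of the nonzero eigenvalues of $\bs C$ is $D_J\det(\bs P^\top\bs P)$, and $\det(\bs P^\top\bs P)$ is a positive integer. By Hadamard's inequality,
\[
D_J\le\det(\mathbf I+\bs C)\le\prod_i(1+C_{ii})\le\prod_iJ4^{\beta_i}.
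\]
This proves \eqref{integral}.

\emph{Step 2: reduction to singular values.} Let $\bs v^0=\bs u+\bs A\bs z^0$ be a shortest element of $\mathcal V$. If $g_{j,s}=0$, put $\bs y_{j,s}=\bs0$. Otherwise, let $\bs v=\bs u+\bs A\bs z$ be nearest to $2^s\bs e_j$, and put $\bs y_{j,s}=\bs z-\bs z^0$. In this case $\norm{\bs v^0}\le\norm{\bs v}<2^{s+1}$. In both cases $\norm{\bs A\bs y_{j,s}}\le2^{s+2}$.

Let $\bs W_s$ be the square matrix with columns $2^{-s}\bs A\bs y_{j,s}$. When $g_{j,s}>0$, the number $a_s=2^{-s}\norm{\bs v^0}$ is at most $2$, and
\[
\norm{\bs e_j-\bs W_s\bs e_j}^2\le\big(\sqrt{1-g_{j,s}}+a_s\big)^2\le1-g_{j,s}+4a_s.
\]
The values $a_s\le2$ sum to at most $4$. Therefore
\begin{equation}\label{trace}
\sum_{j,s}g_{j,s}\le16q'+\sum_s\big(2\operatorname{tr}\bs W_s-\norm{\bs W_s}_F^2\big).
\end{equation}
Let $r_s(\theta)$ count the singular values of $\bs W_s$ that are at least $\theta$. The trace is at most the sum of the singular values, so
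\begin{equation}\label{layer}
2\operatorname{tr}\bs W_s-\norm{\bs W_s}_F^2\le\int_0^12(1-\theta)r_s(\theta)\,\mathrm d\theta.
\end{equation}

\emph{Step 3: the potential.} Fix $\theta\in(0,1)$, and define
\begin{align*}
\bs\Sigma_s&=\sum_{s'\le s}4^{s'}\bs W_{s'}\bs W_{s'}^\top,\\
\Phi_s(\bs\Sigma)&=\tfrac12\log\det\Big(\mathbf I+\frac{\bs\Sigma}{\delta\theta^24^s}\Big).
\end{align*}
At least $r_s(\theta)$ eigenvalues of $\bs\Sigma_s$ are at least $\theta^24^s$. Hence
\begin{equation}\label{drop}
\begin{split}
\Phi_s(\bs\Sigma_s)-\Phi_{s+1}(\bs\Sigma_s)&\ge\frac{r_s(\theta)}2\log\frac{4+4\delta}{1+4\delta}\\
&\ge(1-3\delta)r_s(\theta).
\end{split}
\end{equation}
The potential starts at zero and stays nonnegative. So the sum of these drops is at most the sum of the rises $\Phi_s(\bs\Sigma_s)-\Phi_s(\bs\Sigma_{s-1})$.

List the $\bs y_{j,s}$ in order of increasing $s$ as $\bs y_1,\dots,\bs y_J$, where $J\le qI$, and put $\bs v_t=\bs A\bs y_t$. Adding $\bs v_t\bs v_t^\top$ at scale $s$ raises $\Phi_s$ by $\frac12\log(1+\zeta_t)$, where
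\[
\zeta_t=\bs v_t^\top\Big(\delta\theta^24^s\mathbf I+\sum_{u<t}\bs v_u\bs v_u^\top\Big)^{-1}\bs v_t.
\]
If $t$ is dependent, every representation of $\bs y_t$ yields one of $\bs v_t$ with the same coefficients, so $\zeta_t\le\xi_t$. There are at most $k$ other indices, and each has $\zeta_t\le16/(\delta\theta^2)$. By \eqref{integral} and \eqref{drop},
\[
(1-3\delta)\sum_sr_s(\theta)\le\sum_i\beta_i+\frac k2\log\frac{17\,qI}{\delta\theta^2}.
\]
Insert this into \eqref{layer} and \eqref{trace}. The lemma follows because $\int_0^12(1-\theta)\ln(\theta^{-2})\,\mathrm d\theta=3$ and $17e^3<342$.

\section*{Appendix C\\Proof of Theorem \ref{main}}
We use Kashin's representation \cite{lv}: there is an absolute constant $C$ such that, for every $q$, some $\bs U\in\mathbb R^{q\times2q}$ with $\bs U\bs U^\top=\mathbf I$ represents every $\bs v\in\mathbb R^q$ as $\bs v=\bs U\bs a$ with $\norm{\bs a}_\infty\le C\norm{\bs v}/\sqrt q$.

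Fix $0<\gamma\le1/2$, and put
\[
P_0=\frac\Lambda{2\beta+\log(q\Lambda)},\qquad r=\lfloor\log(\gamma qP_0)\rfloor.
\]
Both tend to infinity. Moreover,
\[
r=\log(q\Lambda)-\log(2\beta+\log(q\Lambda))-O_\gamma(1).
\]
Hence the quantity $\Gamma$ of Lemma~\ref{expand} satisfies
\begin{equation}\label{range}
2\log(\gamma\Gamma)=(1+o(1))(2\beta+\log(q\Lambda)).
\end{equation}

\emph{Step 1: the header.} Let $J=\max\{1,\lfloor m/5\rfloor\}$ and $g=d/J$. Then $\log g=\Lambda+O(1)$ and $q=o(g)$. Pad $\bs x$ with fewer than $q$ zeros, and split it into $J$ fixed groups whose sizes are multiples of $q$ in $[g/2,2g]$.

For group $i$, let $f_i\ge0$ be the least integer for which its squared norm is at most $4^{f_i}g$. Then $\sum_i(f_i+1)\le\sum_i4^{f_i}\le5J$. If $J>1$, the $f_i$ fit into the header in unary. If $J=1$, then $f_1=0$. After rescaling, it suffices to encode a group with $\norm{\bs x}^2\le g$, without bias and with mean squared error $O(\gamma)g$.

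\emph{Step 2: the blocks.} Use the seed to partition the group uniformly at random into blocks of size $q$. Call a block \emph{good} if its squared norm is at most $2q/\gamma$ after an entry of largest magnitude is deleted.

The other entries in the block of coordinate $j$ have expected squared norm at most $2q$. By Markov's inequality, that block is good with probability $\pi_j\ge1-\gamma$. The number $\pi_j$ is a function of $\bs x$, so the encoder knows it. Set $\tilde x_j=x_j/\pi_j$ in good blocks and $\tilde x_j=0$ elsewhere. Then $\E\tilde{\bs x}=\bs x$ and $\E\norm{\tilde{\bs x}-\bs x}^2\le2\gamma g$.

Every block of $\tilde{\bs x}$ now has the form $v\bs e_j+\bs v'$, with $|v|\le2\sqrt g$ and $\norm{\bs v'}^2\le8q/\gamma$.

\emph{Step 3: the small entries.} The Kashin coefficients of $\bs v'$ are $O(\gamma^{-1/2})$. Round them without bias to a uniform grid of spacing $\sqrt\gamma$, and send the base-$2^\beta$ digits of their indices. Per block, this uses $O(q\log(1/\gamma))$ symbols and adds error at most $\gamma q$.

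\emph{Step 4: the largest entry.} Let $P=\lceil\log(2\sqrt g)/\log(\gamma\Gamma)\rceil$. By \eqref{range}, $P=(1+o(1))P_0$. Define the spacings
\[
a_\ell=\gamma(\gamma\Gamma)^\ell,\qquad0\le\ell<P.
\]
Take the least $\ell$ with $|v|\le\Gamma a_\ell$. It exists by the choice of $P$, and minimality gives $a_\ell\le\gamma\max\{1,|v|\}$. Round $v$ without bias to $ca_\ell$, where $c$ is an integer with $|c|\le\Gamma$. This adds error at most $\gamma^2(1+v^2)$.

The rounded vector is $\sum_{j',\ell'}c_{j',\ell'}a_{\ell'}\bs e_{j'}$, where at most one of the $qP$ integers $c_{j',\ell'}$ is nonzero. Produce these integers as outputs of $\lceil qP/k'\rceil$ copies of $\bs M$, using $c=0$ in the idle copies. The decoder is a fixed linear map, and the number of symbols per block is
\[
\lceil qP/k'\rceil k\le(1+\gamma+o(1))qP_0.
\]

Each step is conditionally unbiased, so the errors add up to $O(\gamma)g$. The symbols of Step 3 are negligible, because $P_0\to\infty$. Letting $\gamma\to0$ slowly proves part 1.

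For part 2, the converse is Theorem~\ref{converse} with \eqref{phib}. For achievability, take $\beta=1$. If the payload exceeds $bd$, use the seed to keep a uniformly random subset of the blocks, as large as the budget allows, and decode the rest as zero. There are at least $2^{(1-o(1))\Lambda}$ blocks, so the kept fraction is $\alpha=(1+o(1))\min\{1,b/b^*\}$. The error is at most $1-\alpha+o(\alpha)$. Dividing the output by $\alpha$ restores unbiasedness, with second moment at most $(1+o(1))d/\alpha$.

For part 3, use one group, which is allowed because $\Lambda=(1-o(1))\log d$. Steps 2 and 3 are unnecessary. The output is $\sum_i\lambda_i\bs\sigma_i$, with fixed reals $\lambda_i$ and $(1+o(1))b^*$ sign vectors $\bs\sigma_i\in\{\pm1\}^d$. Group the terms in pairs. The entries of $\lambda\bs\sigma+\lambda'\bs\sigma'$ have only the magnitudes $|\lambda+\lambda'|$ and $|\lambda-\lambda'|$. A min-max packet with $B=1$ therefore reproduces each pair exactly.

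\section*{Appendix D\\Proof of Theorem \ref{precise}}
Put $X=(\log d)/\nu$, which tends to infinity.

\emph{Converse.} Let $\kappa=\lfloor\nu/4\rfloor$, $m'=m+\lceil3\log d\rceil$ and $I=\lfloor\frac12\log(\varepsilon^2d/m')\rfloor$. Then $I=(\frac12-o(1))\log d$. Take independent entries with
\[
\Pr(x_j=i2^{s-\kappa}\text{ via the label }(s,i))=\frac{2^{-\kappa}}{I4^s}
\]
for $1\le s\le I$ and $1\le i\le2^\kappa$, and $x_j=0$ otherwise. Thus $\E\norm{\bs x}^2\le d$.

The integer $4^\kappa\norm{\bs x}^2$ fits into $3\log d$ bits. As in Appendix A, a format with error $\varepsilon$ yields one with header length $m'$ and mean squared error at most $\varepsilon d$ on $\bs x$. Apply Lemma~\ref{maximal}, with $R=4^I$, to
\[
Z_h=\sum_j\min\{x_j^2,\dist(x_j,\mathcal V_j)^2\},
\]
where $\mathcal V_j$ is the output set of coordinate $j$. Some fixed seed and header then satisfy $\E Z_h\le3\varepsilon d$.

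For this decoder, call $(j,s)$ \emph{good} if each of the $2^\kappa$ points $i2^{s-\kappa}$ has a representative in $\mathcal V_j$ within distance $2^{s-\kappa-2}$. Every other pair contributes at least $1/(16I8^\kappa)$ to $\E Z_h$. So at most $48\varepsilon8^\kappa Id=o(Id)$ pairs are not good.

Suppose that coordinate $j$ has $I_j$ good scales. Some residue class modulo $\kappa+3$ contains $J_j\ge I_j/(\kappa+3)$ of them, and $J_j\le J\triangleq\lceil I/(\kappa+3)\rceil=\Theta(X)$. At each of these scales, draw one representative uniformly and independently, and add the draws.

The sum determines all the draws. Indeed, if two selections differ, let $s$ be the highest scale at which they do. The difference at that scale is at least $2^{s-\kappa-1}$, while the lower scales contribute at most $2^{s-\kappa-2}$ in total. The sum therefore has entropy $\kappa J_j$.

Now split the symbols of coordinate $j$ into their $b_j$ binary digits. By linearity, the sum is a function of the $b_j$ digit totals. Each total is an integer variable of variance at most $J/4$, so its entropy is at most $\frac12\log(2\pi e(J/4+1/12))\le\frac12\log(6J)$. Thus
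\[
\frac\kappa{\kappa+3}I_j\le\frac{b_j}2\log(6J).
\]
Summing over $j$ gives $b\ge(1-o(1))\log d/\log X$.

\emph{Achievability.} Use Lemma~\ref{expand} with $\beta=1$ and $r=\lfloor\log(X/\log^2X)\rfloor$, so that $\log\Gamma=(\frac12-o(1))\log X$. Let $P'=\lceil\nu\rceil+1$.

Consider the numbers $\pm\varepsilon i$, where $i$ is a nonnegative integer whose nonzero base-$\Gamma$ digits lie within $P'$ consecutive positions. Round $x_j$ without bias to its two neighbors in this set. They are at most $\varepsilon\max\{1,|x_j|\}$ apart, so the error is at most $\varepsilon$. Since $|x_j|\le\sqrt d$, only $P=(1+o(1))\log d/\log X$ digit positions occur.

Each residue class of positions modulo $P'$ holds at most one nonzero signed digit. Give each class its own copies of $\bs M$. The number of binary symbols per parameter is at most
\[
Pk/k'+P'k=(1+o(1))P,
\]
because $P'k=O(\log d/\log^2X)$. Pairing the sign vectors as in Appendix C completes the proof.

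\section*{Appendix E\\Proof of Theorem \ref{training}}
For part 1, let $F_n(\bs w)=\frac\mu2\norm{\bs w-\bs w^*}^2$ with $\bs w^*\ne\bs w(0)$. Let the stochastic gradient be $\mu(\bs w-\bs w^*)+\bs\xi_n$, where $\bs\xi_n=\pm G\bs x/\sqrt d$. Here $\bs x$ is a fresh copy of the vector in Theorem~\ref{converse}, and the sign is uniform. Define
\[
\hat{\bs\xi}_n=-Q(\Delta\bs w_n(t))/\eta(t)-\mu(\bs w(t)-\bs w^*).
\]
Adjoin the past and the sign to the seed. Then $\pm\sqrt d\,\hat{\bs\xi}_n/G$ is the output of an unbiased linear format on input $\bs x$. By Theorem~\ref{converse} and \eqref{phib},
\[
\E\norm{\hat{\bs\xi}_n}^2\ge G^2/\phi_{n,t},\qquad\phi_{n,t}=(1+o(1))\E[b_n(t)]/b^*.
\]
Given the past, the $\hat{\bs\xi}_n$ have zero mean and are uncorrelated. Two uses of the Cauchy--Schwarz inequality give
\begin{align*}
\Delta_{t+1}&\ge(1-\mu\eta(t))^2\Delta_t+\eta(t)^2G^2\sum_n\frac{p_n^2}{\phi_{n,t}}\\
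&\ge(1-\mu\eta(t))^2\Delta_t+\frac{\eta(t)^2G^2}{\sum_n\phi_{n,t}}\\
&\ge\Big(\frac1{\Delta_t}+\frac{\mu^2}{G^2}\sum_n\phi_{n,t}\Big)^{-1}.
\end{align*}
Taking reciprocals and summing over $t$ proves part 1.

For part 2, let $\omega=o(1)$ be the error of the format, and use independent seeds. Each stochastic gradient has second moment at most $(G+L\sqrt{\Delta_t})^2$. By smoothness and strong convexity,
\begin{align*}
\Delta_{t+1}\le{}&(1-2\mu\eta(t)+L^2\eta(t)^2)\Delta_t\\
&+\eta(t)^2\frac{1+\omega}N(G+L\sqrt{\Delta_t})^2.
\end{align*}
Fix $0<\delta<1$, and bound the last square by $(1+\delta)G^2+(1+1/\delta)L^2\Delta_t$. For all large $t$,
\[
\Delta_{t+1}\le\Big(1-\frac{2-\delta}t\Big)\Delta_t+\frac{c}{t^2},\qquad c=\frac{(1+\delta)(1+\omega)G^2}{\mu^2N}.
\]
By Chung's lemma \cite{chung}, this recursion implies $\limsup_tt\Delta_t\le c/(1-\delta)$. Let $\delta\to0$ and use $S_T=(1+o(1))NTdb^*$.

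\end{document}
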